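# Integrality Gaps of Efficiently Solvable Relaxations of the Polymatroid Steiner Problem in the Rank-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polymatroid Steiner Problem asks for a cheapest tree whose vertices have full rank $k$ in a given polymatroid. In undirected graphs it has combinatorial polylogarithmic approximations. We show that, when the polymatroid is given by a rank oracle, no efficiently solvable convex relaxation with a cost-independent feasible region comes close to them. This holds even on a star, where the greedy algorithm has ratio $1+\ln k$.

If such a relaxation can be solved exactly with polynomially many queries, its worst-case integrality gap is at least $k^{1-\delta}$ for every fixed $\delta>0$. A simple flow relaxation has gap at most $k$. If it need only be solved within a constant factor $\rho$, the best exponent of $k$ on stars lies between $1/(e\rho)$ and $1/\rho$. For constant $\rho$ and stars with $n$ leaves, the gap exceeds any fixed power of $n$ for suitable polynomial ranks, and reaches $2^{n^{1/3-o(1)}}$ for ranks up to $2^n$. The lower bounds in terms of $k$ also hold for matroids on trees of depth two.

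**Keywords:** Steiner trees, polymatroid, integrality gap, query complexity

## 1 Introduction

In a sensor network where each sensor watches one target at a time, the sets of sensors that can watch all the targets are the spanning sets of a matroid. To schedule the network for a long lifetime, one must repeatedly connect such a set to a base station at low cost. This application led Calinescu and Zelikovsky [2] to the following problem, which we state in its rooted form.

**Polymatroid Steiner problem (PSP).** The input is a graph $G=(V,E)$ with a root, edge costs $c\ge 0$, and a polymatroid on $V$. Find a cheapest tree that contains the root and whose vertex set has rank $k=r(V)$.

The rank function $r$ is integer-valued, non-decreasing and submodular, with $r(\emptyset)=0$. It is accessed through an oracle. A set of rank $k$ is called *spanning*. In the directed version the tree must be an arborescence.

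The algorithms of [2] have ratio $O(\log^{2+\epsilon}|V|\log k)$ in undirected graphs and $O(k^\epsilon)$ in directed graphs. Belgi and Nutov [1] recently improved the undirected ratio to $O(\log^2k)$. Ghuge and Nagarajan [9] obtain $O(\log^2k/\log\log k)$ for the directed version in quasi-polynomial time. On a star, PSP is the Submodular Set Covering problem, for which Wolsey [19] proved that the greedy algorithm has ratio at most $1+\ln k$.

All these algorithms are combinatorial, although the group and covering Steiner problems, which PSP generalizes, were first approximated by linear programming [8, 14]. Section 3 of [2] observes that the corresponding programs for PSP can be separated in polynomial time, and sets them aside because they resist rounding. Two decades later, Chekuri et al. [5] pointed out that even on trees there is no easy relaxation of PSP that can be both solved and rounded. We show that this difficulty is inherent, using definitions that do not refer to any particular program.

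**Relaxation.** Fix a rooted graph. A relaxation assigns to each polymatroid $r$ a compact convex set $P(r)\subseteq[0,1]^E$ containing the incidence vectors of all feasible trees. Let $LP(r,c)=\min_{x\in P(r)}c\cdot x$. The *integrality gap* is the supremum of $OPT(r,c)/LP(r,c)$.

**Solver.** A $\rho$-solver is a possibly randomized algorithm that receives a cost vector $c\in\{0,1,\dots,4^{|E|}\}^E$ and an oracle for $r$. It always returns a point $x\in P(r)$, and $\mathbb E[c\cdot x]\le\rho\, LP(r,c)$. We count only its worst-case number of rank queries.

The set $P(r)$ may depend on $r$ in any way. It may have exponentially many facets, or be a projection of a linear or semidefinite program. A rational linear program with a polynomial-time separation oracle has a $1$-solver that makes polynomially many queries [10].

We prove the following for relaxations whose solvers make polynomially many queries. All the lower bounds hold on stars, directed or not.

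- If the solver is exact, the gap is at least $k^{1-\delta}$ for every fixed $\delta>0$, on stars with $k^{O(1)}$ leaves. Gap $k$ is attainable in every graph.
- For constant $\rho$, the gap is at least $k^{\alpha-\delta}$, where $\alpha\in(0,1]$ solves $\alpha e^{1-\alpha}=1/\rho$. In particular $\alpha>1/(e\rho)$. Gap $k^{1/\rho}$ is attainable on stars.
- A gap polylogarithmic in $k$ requires $\rho=\Omega(\log k/\log\log k)$. Thus on stars a relaxation with such a gap is almost as hard to approximate as the integer problem.
- For constant $\rho$ and $n$ leaves, the gap exceeds any fixed power of $n$ for some polynomial rank, where the greedy ratio is $O(\log n)$. For ranks up to $2^n$ the gap is at least $2^{n^{1/3-o(1)}}$, although buying the cheapest leaves until they span is an $n$-approximation.

These bounds do not cover programs that read an explicit representation of the polymatroid or whose constraints depend on the costs. Nor do they exclude algorithms that solve a sequence of programs, or that add cuts only when a rounding attempt fails, as in [4].

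Earlier gap results for these Steiner problems concern particular programs. The flow relaxation has a polylogarithmic gap for the group Steiner problem on trees [8, 11], and a polynomial gap for the directed Steiner problem [20, 15]. Lower bounds on the size of formulations do not answer our question, since matroid polytopes can require exponential size [17] and are nevertheless easy to optimize over.

The closest work in method is that of Dughmi and Vondrák [6]. They amplify a constant oracle lower bound along nested random sets, and obtain a polynomial lower bound for truthful mechanisms that maximize submodular functions. We borrow that plan and their use of products. Their basic argument concerns a range of solutions that is fixed before the function is known. Our set $P(r)$ changes with $r$, so each step needs a polymatroid that imitates two others at once. For this we combine the hidden good set of Mirrokni, Schapira and Vondrák [16] with the hidden set of low rank of Svitkina and Fleischer [18].

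Section 2 gives the upper bounds. Section 3 constructs the hard instances, and Section 4 derives the gaps from them.

## 2 Two Solvable Relaxations

In this section we describe the relaxations against which the lower bounds should be measured. We assume that $k\ge1$ and that every vertex is reachable from the root. We write $r_A(v)=r(A\cup\{v\})-r(A)$.

For an ordering $\pi$ of the vertices, let $u^\pi_v=r_A(v)$, where $A$ is the set of vertices preceding $v$. Edmonds [7] showed that the vectors $u^\pi$ are the extreme points of the base polytope, and that a linear function is minimized by ordering the vertices by increasing coefficient. The support of $u^\pi$ is spanning. If a spanning set comes first in $\pi$, it contains this support.

**Theorem 1.** *Every directed or undirected graph has a relaxation with gap at most $\min\{k,2^{|V|}\}$ and a deterministic $1$-solver that makes $O(|V|)$ queries.*

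*Proof.* Let $P(r)$ consist of those $x\in[0,1]^E$ for which, for some $u$ in the base polytope, the capacities $kx$ support a flow delivering $u_v$ units from the root to each $v$. A feasible tree satisfies this condition, as we see by placing its vertices first in $\pi$.

An optimal point is found by letting $\pi$ order the vertices by distance from the root, and routing $u^\pi$ along a shortest-path tree. Its cost is $\frac1k\sum_v \mathrm{dist}(v)u^\pi_v$. Every nonzero entry of $u^\pi$ is at least $1$, so the edges that carry flow form a feasible tree of cost at most $k\,LP(r,c)$.

If $k>2^{|V|}$, apply the same construction to another rank function $r'$. Let $r'(S)=2^{|V|}$ if $S$ is spanning, and $r'(S)=2^{|V|}-2^{|V|-|S|}$ otherwise. The marginal values of $r'$ vanish at spanning sets, and lie between $2^{|V|-|S|-1}$ and $2^{|V|-|S|}$ at any other set $S$. Hence $r'$ is a polymatroid with the same feasible trees as $r$. ■

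From now on, unless stated otherwise, the graph is a star rooted at its center. Its set of leaves is $N$, with $|N|=n$, and we identify each edge with its leaf. Polymatroids are defined on $N$.

Let $\mathrm{gap}(n,k,\rho,Q)$ be the infimum of the integrality gaps of the relaxations that have a $\rho$-solver making at most $Q$ queries. Here both the relaxation and the solver need only handle polymatroids of rank $k$.

The next relaxation trades accuracy for gap. Its analysis is the usual greedy argument [19], applied to a power objective of the kind studied for set cover in [3].

**Theorem 2.** *For every $\rho\ge1$, we have $\mathrm{gap}(n,k,\rho,n^2)\le k^{1/\rho}$.*

*Proof.* Put $\gamma=1/\rho$ and $x^\pi_v=(u^\pi_v/k)^\gamma$. Let $P(r)$ consist of the points of $[0,1]^N$ that dominate a convex combination of the vectors $x^\pi$. This set contains all feasible trees. The minimum of $c\cdot x$ over it is attained at some $x^\pi$, and the support of $x^\pi$ costs at most $k^\gamma\, c\cdot x^\pi$. This bounds the gap.

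The solver starts with $A=\emptyset$. Among the leaves with $r_A(v)>0$, it repeatedly adds to $A$ one of minimum *price* $c_v\,r_A(v)^{\gamma-1}$. When $A$ spans, it appends the remaining leaves and returns $x^{\pi'}$ for the resulting ordering $\pi'$.

By submodularity, the prices paid never decrease. Let $A(p)$ be the set of leaves added at price at most $p$. Then
$$k^\gamma\,c\cdot x^{\pi'}=\int_0^\infty\bigl(k-r(A(p))\bigr)\,dp .$$
Adding all leaves to $A(p)$ in the optimal order $\pi$ shows that
$$k-r(A(p))\le\sum_v\min\{u^\pi_v,\ r_{A(p)}(v)\}.$$
If $r_{A(p)}(v)\ge q>0$, then the next price exceeds $p$ and is at most $c_vq^{\gamma-1}$. Exchanging the order of integration therefore gives
$$k^\gamma\,c\cdot x^{\pi'}\le\sum_v\int_0^{u^\pi_v}c_vq^{\gamma-1}\,dq=\rho\,k^\gamma\,c\cdot x^\pi .\qquad ■$$

## 3 The Lower Bound

In this section we force a relaxation to contain a very cheap point. We start from a feasible tree, which every relaxation contains, and then change the point and the polymatroid in turn. The point changes by averaging. The polymatroid changes in ways that the solver is unlikely to notice.

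### 3.1 Moving a Point Between Polymatroids

Consider random variables $\sigma_0,\dots,\sigma_\ell$ on a finite probability space, which we call *states*. The state $\sigma_j$ determines a polymatroid $r_j$ and a vector $b_j\in[0,1]^N$. Let $f_1,\dots,f_\ell$ be further random polymatroids on the same space. All these polymatroids have rank $k$. We call this system a *$\xi$-chain* if:

(i) $b_0$ is the incidence vector of a spanning set of $r_0$;

(ii) $\mathbb E[b_{j-1}\mid\sigma_j]=b_j$ for $1\le j\le\ell$;

(iii) for every $S\subseteq N$ and $1\le j\le\ell$,
$$\Pr[f_j(S)\ne r_{j-1}(S)\mid\sigma_{j-1}]\le\xi\quad\text{and}\quad\Pr[f_j(S)\ne r_j(S)\mid\sigma_j]\le\xi .$$

The two bounds in (iii) condition on different states, so $r_{j-1}$ and $r_j$ need not resemble each other.

**Lemma 1.** *Let $\ell\ge1$ and $n\ge\max\{\ell,11\}$. Suppose that $P$ has a $\rho$-solver making at most $Q$ queries, and consider a $\xi$-chain with $\xi\le1/(24Q\ell^2)$. Then, for some value of $\sigma_\ell$, the set $P(r_\ell)$ contains a point*
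$$x\le6\rho^{\ell+1}(b_\ell+2^{-n}\mathbf 1).$$

*Proof.* Put $\epsilon=1/(6\ell)$, $\lambda=\rho(1-\epsilon)^{-3}$ and $b'_j=b_j+2^{-n}\mathbf 1$. Since $(1-\epsilon)^{-6\ell}\le(6/5)^6<3$, we have $\lambda^{\ell+1}\le3\rho^{\ell+1}$.

Let $\bar x(r,c)$ be the expected output of the solver. Let $K(r)\subseteq P(r)$ be the convex hull of the points $\bar x(r,c)$ over the finitely many allowed cost vectors. Define the following functions of $\sigma_j$:
$$\theta_j=\min\{\theta:\ x\le\theta b'_j\text{ for some }x\in K(r_j)\},\qquad\mu_j=\min\{1,\lambda^{j+1}/\theta_j\},$$
where $1/0=\infty$. It suffices to prove $\mathbb E\mu_\ell\ge1/2$, since then $\theta_\ell\le2\lambda^{\ell+1}$ for some value of $\sigma_\ell$.

By the minimax theorem there is a nonzero $c^*\ge0$ with $c^*\cdot x\ge\theta_j\,c^*\cdot b'_j$ for all $x\in K(r_j)$. Scale $c^*$ so that its largest entry is $4^n$, and round all entries up. This gives an allowed cost vector $c_j$ that depends only on $\sigma_j$. We have $c_j\cdot b'_j\ge2^n$ and $(c_j-c^*)\cdot b'_j\le2n\le\epsilon2^n$. Hence
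$$c_j\cdot\bar x(r_j,c_j)\ge(1-\epsilon)\,\theta_j\;c_j\cdot b'_j. \tag{1}$$
For $j=0$, the left side is at most $\rho\,c_0\cdot b_0$ by (i). Thus $\theta_0\le\lambda$ and $\mu_0=1$.

Now let $j\ge1$. Call a run of the solver *clean* if all the answers it receives agree with $f_j$. A clean run is also a run on $f_j$, with the same costs, coins and output.

First condition on $\sigma_{j-1}$, and choose $x\in K(r_{j-1})$ with $x\le\theta_{j-1}b'_{j-1}$. This point is the expected output of the solver on $r_{j-1}$ when the cost vector is drawn from a suitable distribution. By (iii), each fixed run is unclean with probability at most $Q\xi$ over $f_j$. By Markov's inequality, except with probability $Q\xi/\epsilon$ over $f_j$, the clean runs have total probability at least $1-\epsilon$. In that case let $x'$ be the expected output conditioned on a clean run. All outputs are nonnegative, so
$$x'\in P(f_j)\quad\text{and}\quad(1-\epsilon)x'\le\theta_{j-1}b'_{j-1}. \tag{2}$$

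Next condition on $\sigma_j$ instead, and run the solver on $r_j$ with costs $c_j$. Again each fixed run is unclean with probability at most $Q\xi$. So, except with probability $Q\xi/\epsilon$ over $f_j$, the unclean runs contribute at most an $\epsilon$ fraction of the expected cost. In that case
$$c_j\cdot\bar x(f_j,c_j)\ge(1-\epsilon)\,c_j\cdot\bar x(r_j,c_j). \tag{3}$$

Suppose that both (2) and (3) hold. The guarantee of the solver gives $c_j\cdot\bar x(f_j,c_j)\le\rho\,c_j\cdot x'$. Together with (1), this yields
$$\theta_j\le\lambda R\,\theta_{j-1},\qquad\text{where }R=\frac{c_j\cdot b'_{j-1}}{c_j\cdot b'_j}.$$
Therefore $\mu_{j-1}\le\min\{1,R\lambda^{j+1}/\theta_j\}$. By (ii), $\mathbb E[R\mid\sigma_j]=1$. By concavity, the expectation of this minimum given $\sigma_j$ is at most $\mu_j$.

Since $\mu_{j-1}\le1$ always, we obtain
$$\mathbb E\mu_{j-1}\le\mathbb E\mu_j+\frac{2Q\xi}{\epsilon}\le\mathbb E\mu_j+\frac1{2\ell}.$$
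Summing over $j$ gives $\mathbb E\mu_\ell\ge1/2$. ■

### 3.2 The Polymatroids

The construction uses positive integers $\ell,\Delta,d,L,s,t$ with
$$\Delta<d\quad\text{and}\quad d+L+\Delta<s<t. \tag{4}$$
From them we define
$$a=t-d-L,\qquad g=\frac{s}{d-\Delta},\qquad M=g^\ell(t+\ell),\qquad B=\lfloor L\ln k\rfloor+1 .$$
Throughout this section we assume that
$$\Delta^2\ge3s\ln(48Q\ell^2), \tag{5}$$
$$k\ge2B^2e^{(\ell+1)a/L}, \tag{6}$$
$$n\ge(\ell+1+6B/a)\,M. \tag{7}$$

We describe each polymatroid by the approximate fraction of the rank that a set still lacks. Partition $N$ into blocks $N_i$, each with a cap $a_i$ that is a positive integer or $\infty$. Let $\mathbf m(S)$ be the vector with entries $\min\{a_i,|S\cap N_i|\}$, and let $|\mathbf m|$ be the sum of the entries of $\mathbf m$.

Call a function $\Psi$ on the nonnegative integer vectors within the caps *admissible* if:

- $\Psi(0)=1$ and $0\le\Psi(\mathbf m)\le e^{-|\mathbf m|/L}$;
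- each *drop* $\Psi(\mathbf m)-\Psi(\mathbf m+\mathbf e_i)$ is nonnegative and non-increasing in every coordinate of $\mathbf m$.

A product of admissible functions of disjoint sets of variables is admissible. To obtain integer ranks, we round and add a small concave term. Write $q^+=\max\{q,0\}$, and let $\phi(m)=\sum_{i=0}^{m-1}(B-i)^+$. Then $0\le\phi\le B^2$.

**Lemma 2.** *If $\Psi$ is admissible, then*
$$r(S)=\min\bigl\{k,\ k-\lfloor k\Psi(\mathbf m(S))\rfloor+\phi(|\mathbf m(S)|)\bigr\}$$
*is a polymatroid. We have $r(S)=k$ if $\Psi(\mathbf m(S))=0$ or $|\mathbf m(S)|\ge B$. We have $r(S)<k$ if $k\Psi(\mathbf m(S))\ge2B^2$.*

*Proof.* The function $F(\mathbf m)=k-\lfloor k\Psi(\mathbf m)\rfloor+\phi(|\mathbf m|)$ is integer-valued and non-decreasing, and $F(0)=0$. Consider a second difference
$$F(\mathbf m+\mathbf e_i+\mathbf e_{i'})-F(\mathbf m+\mathbf e_i)-F(\mathbf m+\mathbf e_{i'})+F(\mathbf m),$$
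where possibly $i=i'$.

The corresponding second difference of $\Psi$ is nonnegative. So the four floors contribute an integer smaller than $2$. If $|\mathbf m|<B$, then $\phi$ contributes $-1$. If $|\mathbf m|\ge B$, then $k\Psi<1$ at all four points, so the floors vanish, and $\phi$ contributes $0$. In both cases the second difference is at most $0$.

Adding a leaf of $N_i$ to $S$ increases $F(\mathbf m(S))$ by the increment of $F$ in direction $i$, or by $0$ if the cap has been reached. This amount does not increase as $S$ grows. Hence $F(\mathbf m(S))$ is non-decreasing and submodular, and so is its truncation at $k$. The remaining claims follow from the formula. ■

For an integer $\tau\ge1$ and real $m\ge0$, let
$$\kappa_\tau(m)=e^{-\min\{m,\tau\}/L}\left(1-\frac{(m-\tau)^+}{L}\right)^+ .$$
This function follows $e^{-m/L}$ up to $\tau$, and then follows the tangent line until it reaches $0$ at $\tau+L$. It is convex, non-increasing and at most $e^{-m/L}$, so it is admissible. Its one-sided derivatives satisfy
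$$-\kappa'_\tau\ge\kappa_\tau/L,\quad\text{with equality on }[0,\tau]. \tag{8}$$
We abbreviate $\kappa=\kappa_{a+d}$. Thus $\kappa(m)=0$ for $m\ge t$.

The next function will join two consecutive states. For $0\le y\le a$ and $z,w\ge0$, let
$$\Phi(y,z,w)=\kappa_a\bigl(y+(z-d)^+\bigr)\cdot\kappa\bigl(\min\{z,d\}+w\bigr).$$

**Lemma 3.** *The function $\Phi$ is admissible, with cap $a$ on $y$. Moreover,*
$$\Phi(y,z,w)=\kappa(y+z)\,e^{-w/L}\quad\text{if }w\le a, \tag{9}$$
$$\Phi(y,z,w)=e^{-y/L}\,\kappa(z+w)\quad\text{if }z\le d. \tag{10}$$

*Proof.* Equation (10) holds because $y\le a$. If $w\le a$, the second factor of $\Phi$ equals $e^{-(\min\{z,d\}+w)/L}$. For $z\le d$, this gives (9) because $y+z\le a+d$. For $z\ge d$, it gives (9) by the identity $e^{-d/L}\kappa_a(m)=\kappa(m+d)$.

Clearly $\Phi$ is non-increasing, $\Phi(0,0,0)=1$, and $0\le\Phi\le e^{-(y+z+w)/L}$. A drop of $\Phi$ in $y$ or in $w$ is a drop of one factor multiplied by the other factor. Both of these are nonnegative and non-increasing in all three variables, and hence so is their product. By the symmetry of mixed differences, the drop in $z$ is then non-increasing in $y$ and $w$.

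It remains to show that $\Phi$ is convex in $z$. This is clear on $[0,d]$ and on $[d,\infty)$. By (8), the left derivative at $z=d$ is at most $-\Phi(y,d,w)/L$. Since $y\le a$, the right derivative equals $-\Phi(y,d,w)/L$. ■

### 3.3 The Chain

Figure 1 defines the random sets and the vectors $b_j$. Every random subset is chosen uniformly among the subsets of the stated size.

> 0. $U_0\leftarrow$ a random subset of $N$ of size $t$; $\ H_0\leftarrow\emptyset$; $\ b_0\leftarrow$ the incidence vector of $U_0$
> 1. for $j=1,\dots,\ell$
>
>    1.1 $Z_j\leftarrow$ a random subset of $U_{j-1}$ of size $\lfloor s|U_{j-1}|/t\rfloor$
>
>    1.2 $Y_j\leftarrow U_{j-1}\setminus Z_j$; $\ H_j\leftarrow H_{j-1}\cup Y_j$
>
>    1.3 $W_j\leftarrow$ a random subset of $N\setminus(H_{j-1}\cup U_{j-1})$ of size $\lceil g|U_{j-1}|\rceil-|Z_j|$
>
>    1.4 $U_j\leftarrow Z_j\cup W_j$
>
>    1.5 $b_j\leftarrow b_{j-1}$, with the entries on $U_j$ replaced by their average

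**Fig. 1.** The construction of the chain.

The set $U_j$ will be spanning in $r_j$, while $H_j$ will not. Each step leaves part of the mass of the vector behind on $Y_j$, and spreads the rest over a new spanning set. The mass outside $H_j$ therefore decreases geometrically.

By induction, $t\le|U_j|\le g^j(t+j)\le M$. By (7), the set from which $W_j$ is drawn has at least $n-\ell M\ge M+6BM/a$ elements. So the construction is well defined.

The state is $\sigma_j=(Y_1,\dots,Y_j,U_j)$. Note that it does not include $Z_j$. We give each of $Y_1,\dots,Y_j$ the cap $a$ and leave all other blocks uncapped. Then $|\mathbf m(S)|$ equals
$$\nu_j(S)=|S\setminus H_j|+\sum_{i=1}^j\min\{a,|S\cap Y_i|\}.$$
With these caps, let $r_j$ and $f_j$ be the polymatroids that Lemma 2 associates with
$$\Psi_j(S)=\kappa(|S\cap U_j|)\;e^{-\nu_j(S\setminus U_j)/L}$$
and
$$\Phi_j(S)=\Phi(y,z,w)\;e^{-\nu_j(S\setminus(U_{j-1}\cup U_j))/L},$$
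respectively, where
$$y=\min\{a,|S\cap Y_j|\},\qquad z=|S\cap Z_j|,\qquad w=|S\cap W_j| .$$
As functions of the capped counts, $\Psi_j$ and $\Phi_j$ are products of admissible functions of disjoint variables. Both polymatroids have rank $k$, since $\nu_j(N)\ge n-\ell M\ge B$. The state $\sigma_j$ determines $r_j$.

**Lemma 4.** *These objects form a $\xi$-chain with $\xi=2e^{-\Delta^2/(3s)}$.*

*Proof.* Property (i) holds because $\kappa(t)=0$.

The vector $b_j$ takes a fixed, non-random value on each of $Y_1,\dots,Y_j,U_j$, and is zero elsewhere. Hence $\sigma_j$ determines it. The construction is invariant under permutations of $N$. So, given $\sigma_j$, the set $Z_j$ is a uniformly random subset of $U_j$ of its size. Property (ii) follows.

For (iii) we use the Chernoff bounds, which are valid for sampling without replacement [13]. A hypergeometric variable with mean at most $s$ deviates from its mean by $\Delta$ or more in a given direction with probability at most $e^{-\Delta^2/(3s)}=\xi/2$. Fix $S\subseteq N$.

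*Comparison with $r_{j-1}$.* Condition on $\sigma_{j-1}$. If $S$ has at least $B$ elements outside $H_{j-1}\cup U_{j-1}$, then $f_j(S)=r_{j-1}(S)=k$. Otherwise $\mathbb Ew\le BM/(6BM/a)=a/6$. Since $a>\Delta$ and $\Delta<s$,
$$\Pr[w\ge a]\le(e/6)^a\le\xi/2 .$$

Fix a set $D\subseteq U_{j-1}$ of size $t$ that either contains $S\cap U_{j-1}$ or is contained in it. The mean of $|D\cap Z_j|$ lies in $[s-1,s]$, and $d+L\le s-1-\Delta$ by (4). So, except with probability $\xi/2$, we have $|D\cap Z_j|\ge d+L$, which means $|D\cap Y_j|\le a$.

Assume now that $w\le a$ and $|D\cap Y_j|\le a$.

- If $S\cap U_{j-1}\subseteq D$, the cap on $Y_j$ has no effect. Then $\nu_j(S)=\nu_{j-1}(S)$, and (9) gives $\Phi_j(S)=\Psi_{j-1}(S)$.
- If $D\subseteq S$, then $y+z\ge t$, and (9) gives $\Phi_j(S)=0=\Psi_{j-1}(S)$.

In both cases $f_j(S)=r_{j-1}(S)$.

*Comparison with $r_j$.* Condition on $\sigma_j$. Fix a set $D\subseteq U_j$ of size $t$ that either contains $S\cap U_j$ or is contained in it. The mean of $|D\cap Z_j|$ is $t|Z_j|/|U_j|\le s/g=d-\Delta$. So $|D\cap Z_j|\le d$ except with probability $\xi/2$. Assume that this inequality holds.

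- If $S\cap U_j\subseteq D$, then $z\le d$, and (10) gives $\Phi_j(S)=\Psi_j(S)$.
- If $D\subseteq S$, then $\min\{z,d\}+w\ge t$, so $\Phi_j(S)=0=\Psi_j(S)$.

In both cases $f_j(S)=r_j(S)$. ■

**Lemma 5.** *If (4)–(7) hold, then*
$$\mathrm{gap}(n,k,\rho,Q)\ \ge\ \frac{a}{12\rho t}\left(\frac{t}{\rho s}\right)^{\ell}.$$

*Proof.* By (4) we have $t\ge6$, and by (7) we have $n\ge(\ell+1)t$. By (5), the chain of Lemma 4 has $\xi\le1/(24Q\ell^2)$. Take the state $\sigma_\ell$ and the point $x\in P(r_\ell)$ given by Lemma 1. Let $c$ be $0$ on $H_\ell$ and $1$ elsewhere.

A set $S$ of cost at most $a$ has $|S\cap U_\ell|\le a$ and $\nu_\ell(S)\le(\ell+1)a$. Hence $\Psi_\ell(S)=e^{-\nu_\ell(S)/L}\ge2B^2/k$ by (6). By Lemma 2, $S$ is not spanning. Thus $OPT(r_\ell,c)>a$.

Step $j$ multiplies the mass on the current set $U$ by $|Z_j|/|U_{j-1}|\le s/t$. So $c\cdot b_\ell\le t(s/t)^\ell$. Also $t^\ell\le2^{t\ell/2}\le2^{n/2}\le2^n/n$, which gives $n2^{-n}\le t(s/t)^\ell$. Therefore
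$$LP(r_\ell,c)\le c\cdot x\le12\rho^{\ell+1}\,t\,(s/t)^\ell .\qquad ■$$

## 4 The Integrality Gaps

In this section we choose the parameters of Lemma 5. Given $Q$, positive integers $\ell$ and $h$, and a number $\Gamma>1$ for which $\Gamma(h+4)$ is an integer, we always set
$$\beta=\lceil3\ln(48Q\ell^2)\rceil,\qquad\Delta=(h+4)\beta,\qquad s=(h+4)\Delta,\qquad t=\Gamma s .$$
We then choose $d\ge2\Delta$ and $L\ge\Delta$ with $d+L=(h+2)\Delta$. Conditions (4) and (5) hold, so only (6) and (7) need checking. A large $L$ keeps the rank small, while a large $d$ keeps the number of leaves small.

**Theorem 3.** *Fix $\rho\ge1$ and $\delta>0$, and let $\alpha\in(0,1]$ satisfy $\alpha e^{1-\alpha}=1/\rho$. There are constants $\eta,C>0$ such that, for all sufficiently large $k$ and all $n\ge k^C$,*
$$\mathrm{gap}(n,k,\rho,2^{k^\eta})\ge k^{\alpha-\delta}.$$
*Here $\alpha=1$ if $\rho=1$, and $\alpha>1/(e\rho)$ always.*

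*Proof.* We may assume $\delta<\alpha$. If $\rho>1$, the quantity $\ln(\Gamma/\rho)/(\Gamma-1)$ equals $\alpha$ at $\Gamma=1/\alpha$. If $\rho=1$, it tends to $\alpha=1$ as $\Gamma\to1$. So we can fix a rational $\Gamma>1$ for which it exceeds $\alpha-\delta/2$.

Take $d=2\Delta$ and $L=h\Delta$. Then $a/L=(\Gamma(h+4)-h-2)/h$, which tends to $\Gamma-1$ as $h$ grows. Fix $h$ so that $\Gamma(h+4)$ is an integer and
$$\frac La\,\ln\frac{\Gamma}{\rho}>\alpha-\frac\delta2 .$$

Let $\eta=\delta/7$ and $\ell=\lfloor(1-3\eta)(L/a)\ln k\rfloor-1$. We have $\beta=O(k^\eta)$ and $B=O(k^\eta\ln k)$. So $2B^2\le k^{3\eta}$ for large $k$, and (6) holds. Since $g=h+4$ is a constant and $\ell=O(\ln k)$, the right side of (7) is at most $k^C$ for some constant $C$.

Lemma 5 gives a gap of
$$\Omega\bigl((\Gamma/\rho)^\ell\bigr)=\Omega\bigl(k^{(1-3\eta)(\alpha-\delta/2)}\bigr),$$
and this exponent is larger than $\alpha-\delta$. ■

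For the next two theorems we take
$$\Gamma=\lceil2\rho\rceil,\qquad d=(h+1)\Delta,\qquad L=\Delta .$$
Then $g=1+4/h$, $\ a\ge t/2\ge L$, and $a/L\le3\rho(h+4)$. Whenever (6) and (7) hold, Lemma 5 gives
$$\mathrm{gap}(n,k,\rho,Q)\ge\frac{2^\ell}{24\rho}. \tag{11}$$

**Theorem 4.** *For all sufficiently large $k$, all $n\ge k$ and all $\rho\ge1$,*
$$\mathrm{gap}\bigl(n,k,\rho,2^{k^{1/5}}\bigr)\ge\frac{k^{1/(50\rho)}}{100\rho}.$$
*In particular, with this many queries, a gap of $(\log k)^{O(1)}$ requires $\rho=\Omega(\log k/\log\log k)$.*

*Proof.* If $\ln k<60\rho$, the bound is less than $1$. Otherwise take $h=1$ and $\ell=\lfloor\ln k/(30\rho)\rfloor-1\ge1$.

Then $e^{(\ell+1)a/L}\le\sqrt k$ and $B=O(k^{1/5}\ln k)$, so (6) holds for large $k$. Also $g^\ell=5^\ell\le k^{1/10}$, $\ t=O(k^{1/5}\ln k)$ and $B/a=O(\ln k)$. So the right side of (7) is at most $k$. The bound follows from (11), since $(\ln2)/30>1/50$. ■

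The set $U_j$ grows by a factor of about $g$ in each step, while the gap doubles. By making $g$ close to $1$, we obtain gaps much larger than the star itself.

**Theorem 5.**

*(a) For all fixed $\rho,A\ge1$ there is a constant $C$ such that, for every sufficiently large $n$, some $k\le n^C$ satisfies*
$$\mathrm{gap}\bigl(n,k,\rho,2^{\sqrt n}\bigr)\ge n^A.$$

*(b) Fix $0<\epsilon<1/3$. If $n$ is sufficiently large, $Q\ge n$, $\rho\ge 1$ and $\rho\ln Q\le n^{1-3\epsilon}$, then some $k\le2^n$ satisfies*
$$\mathrm{gap}(n,k,\rho,Q)\ge2^{\Omega(n^\epsilon)}.$$

*Proof.* In both parts we will have $\ell\ge\log_2n$, and we take
$$k=\bigl\lceil2n^2e^{(\ell+1)a/L}\bigr\rceil .$$
Then $B=O(\ell a)$, so the right side of (7) is $O\bigl(\ell\,e^{4\ell/h}(t+\ell)\bigr)$. Condition (7) implies $B\le n$, which in turn implies (6). So it suffices to check (7).

For (a), let $\ell=\lceil(A+1)\log_2n\rceil$, and let $h$ be a constant large enough that $e^{4\ell/h}\le n^{1/4}$. Then $t=O(\sqrt n)$, and (7) holds for large $n$. Since $a/L$ is a constant, $k=n^{O(1)}$. The claim follows from (11).

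For (b), let $\ell=h=\lfloor\eta n^\epsilon\rfloor$ for a small constant $\eta>0$. Then $t=O(\rho\ell^2\ln Q)$. The right side of (7) is $O(\rho\ell^3\ln Q)=O(\eta^3n)$, which is at most $n$ if $\eta$ is small enough. Moreover $\ln k=O(\ln n+\rho\ell^2)=O(n^{1-\epsilon})$, so $k\le2^n$. The claim follows from (11), since $\rho\le n$. ■

For matroids, PSP on a star is the minimum-cost base problem, which has an exact relaxation. One more level of the tree is enough for the lower bounds to apply.

**Corollary 1.** *For solvers that make polynomially many queries, the lower bounds of Theorems 3 and 4 hold for matroids of rank $k$ on a tree of depth two with $k^{O(1)}$ vertices.*

*Proof.* Take the star with the least $n$ that the theorem allows, and attach $k$ children to each leaf. For $S\subseteq N$, let $X_S$ be the set of children of the vertices in $S$. Given a polymatroid $r$ of rank $k$ on $N$, the function
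$$\hat r(X)=\min_{S\subseteq N}\bigl(r(S)+|X\setminus X_S|\bigr),\qquad X\subseteq X_N,$$
is the rank function of a matroid [7, 12]. All other vertices are made loops. Since $r\le k$, we have $\hat r(X_S)=r(S)$. Each value of $\hat r$ can be found with $n^{O(1)}$ queries to $r$ by submodular minimization [10].

Given a relaxation $\hat P$ for matroids on this tree, let $P(r)$ be the projection of $\hat P(\hat r)$ onto the edges at the root. This is a relaxation for the star. Give all the lower edges cost $0$. Then the two instances have the same integer optimum and the same relaxed optimum, and a $\rho$-solver for $\hat P$ yields a $\rho$-solver for $P$ that makes $k^{O(1)}$ queries. ■

## 5 Conclusion

We have shown that, in the rank-oracle model, polylogarithmic ratios for the Polymatroid Steiner Problem cannot be proved against the optimum of a cost-independent convex relaxation that is solvable within a constant factor with polynomially many queries. For exact solvers, the flow relaxation already has the best possible exponent of $k$. The same holds for the directed problem, since the hard trees can be oriented away from the root.

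Two exponents remain undetermined. For constant $\rho>1$, the best exponent of $k$ on stars lies between the number $\alpha$ of Theorem 3 and $1/\rho$. For unrestricted ranks and exact solvers with polynomially many queries, the best gap on a star with $n$ leaves lies between $2^{n^{1/3-o(1)}}$ and $2^{n+1}$.
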